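# Three Replicates Are Necessary and Sufficient for Consistent Bayesian Deconvolution with Unknown Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multivariate deconvolution from replicated proxies when the law of the measurement errors and the variation of their scale with the latent vector $X$ are both unknown. Sarkar, Pati, Mallick and Carroll showed that the density of one proxy lies in the $L_1$ support of their semiparametric prior, and left Kullback–Leibler support and consistency open. For any number of replicates, and for a larger class of data generating processes, we show that the true density is in the Kullback–Leibler support exactly when its entropy is finite. We prove that three replicates identify the model, with no completeness assumption and only two error moments, and that two replicates do not. With three replicates the posterior recovers the distribution of $X$. Under further mild conditions it does so at the Wasserstein rate $\log\log n/\log n$, which cannot be improved even for known homoscedastic normal errors. When the law of $X$ does not reach the boundary of its assumed range, these conclusions hold after the posterior draws are recentered at the sample mean.

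**Some Key Words**: Conditional heteroscedasticity, Identifiability, Inversion inequality, Kullback–Leibler support, Measurement errors, Posterior contraction.

**Short Title**: Deconvolution from Three Replicates

## 1 Introduction

In nutritional epidemiology and other fields, the distribution of a vector $X$ must often be learned from a few noisy replicates per subject. The error law is usually unknown, and its spread changes with $X$. Staudenmayer, et al. (2008) developed a Bayesian approach for scalar $X$ and normal errors. Sarkar, Pati, Mallick and Carroll (2014), henceforth SPMC, treated the multivariate model
$$W_{ij}=X_i+S(X_i)\epsilon_{ij},\qquad S(X)=\operatorname{diag}\{s_1(X_1),\dots,s_p(X_p)\},\tag{1}$$
with the densities $f_X$, $f_\epsilon$ and the functions $s_\ell$ all unknown. Their Theorem 1 places the density of a single proxy in the $L_1$ support of the prior. They did not obtain Kullback–Leibler (KL) support for this density, and they proposed consistency as a problem for future work.

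This article settles both questions and gives a contraction rate. The main difficulty is the passage from the law of the proxies to the law of $X$, because the kernel linking them is itself unknown.

For known error laws, this passage is made by inversion inequalities; see Nguyen (2013), Gao and van der Vaart (2016) and Rousseau and Scricciolo (2024). For unknown errors independent of $X$, two replicates give identifiability when characteristic functions do not vanish (Kotlarski, 1967; Li and Vuong, 1998). Gassiat, et al. (2022) and Capitao-Miniconi, et al. (2024) removed that restriction for light tailed $X$. For compactly supported $X$ they obtained minimax rates that are powers of $\log\log n/\log n$.

Less is known for unknown heteroscedastic errors. For identifiability, SPMC appeal to Hu and Schennach (2008) and assume a completeness condition, which can fail in model (1). Roy and Sarkar (2021) study posterior consistency in a related model. They point out that consistency for the latent law itself needs an inversion inequality with unknown error parameters, and leave this open. We know of no earlier inequality of this kind for model (1).

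Our approach is to weight the data by powers of $|W_{i1}-W_{i2}|$. These weights factor into a function of the scale and a function of the scaled errors, so they preserve the independence structure and leave the third replicate unbiased. Imaginary powers yield a functional equation that identifies the law of the scale. Integer powers yield a stable recursion for the moments of $X$. We combine this with several existing ideas: Kotlarski's functional equation, analytic continuation from the origin as in Gassiat, et al. (2022), moment comparison as in Wu and Yang (2020), and a wide mixture component to control likelihood ratios as in Norets and Pelenis (2012).

Section 2 describes the models. Sections 3 and 4 treat identifiability and prior support. Section 5 gives the inversion inequality and the posterior results, and Section 6 discusses their scope. All proofs are in the Supplementary Materials below.

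## 2 Deconvolution Models

### 2.1 The Data Generating Process

A *structure* $\theta=(G,F)$ consists of a law $G$ for $(X,\sigma)$ on $\mathbb R^p\times(0,\infty)^p$ and a law $F$ on $\mathbb R^p$. Each of $n$ independent subjects supplies
$$W_j=X+U_j,\qquad U_j=\sigma\circ\epsilon_j,\qquad j=1,\dots,m,\tag{2}$$
where the $\epsilon_j\sim F$ are independent of each other and of $(X,\sigma)$, and $\circ$ is the elementwise product. Model (1) is the case $\sigma_\ell=s_\ell(X_\ell)$. In (2), each scale may depend on all of $X$ and on subject specific random effects.

Write $P_\theta^m$ and $f_\theta^m$ for the law and density of $(W_1,\dots,W_m)$, and $G_X$ for the law of $X$. A subscript $0$ marks the truth. Let $\mathcal X=\prod_\ell[A_\ell,B_\ell]$, and let $\Theta$ be the set of all structures with $G_X(\mathcal X)=1$. No moment restriction is placed on $\Theta$.

**Conditions 1.**

1. $G_0$ has compact support in $\mathcal X\times(0,\infty)^p$.
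2. $F_0$ has a density $f_{0\epsilon}$ with mean zero and finite second moments.

A structure is *standardized* if $E\epsilon=0$ and $E\epsilon_\ell^2=1$ for all $\ell$. Constants can be moved between $\sigma$ and $\epsilon$, so we take $\theta_0$ standardized and fix $b$ such that $\sigma\in[1/b,b]^p$ under $G_0$.

We call the processes covered by Theorem 1 of SPMC the *SPMC class*. They satisfy Conditions 1 and (1) with continuous positive $s_\ell$. In addition, each of $f_{0X}$ and $f_{0\epsilon}$ is continuous almost everywhere and satisfies
$$\int f(z)\log\Big\{f(z)\Big/\inf_{C_r(z)}f\Big\}\,dz<\infty\tag{3}$$
for some cubes $C_r(z)\ni z$ of a fixed side $r$.

For rates only, we use the following conditions.

**Conditions 2.** For some $\gamma>0$:

1. $E_0\exp(\|\epsilon\|^\gamma)<\infty$.
2. $f_{0\epsilon}$ is bounded and $\int|f_{0\epsilon}(u+h)-f_{0\epsilon}(u)|\,du\le C\|h\|^\gamma$.

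Normal mixtures, and products of Laplace or uniform densities, satisfy these conditions.

For vectors, $\|v\|$ is the $\ell_1$ norm, $|v|$ is the vector of absolute values, and $v^z=\prod_\ell v_\ell^{z_\ell}$. The Wasserstein distance of order one is $d_W$, and $\iota^2=-1$. The positive constants $c,C$ may change from line to line. They depend only on $p,m,\mathcal X,b,F_0$, the prior, and constants in the stated conditions.

### 2.2 The Prior

The prior $\Pi$ of SPMC is supported on model (1) and has three independent parts.

*The density $f_X$* is built from a mixture $\sum_{k\le K}\pi_k\mathrm{MVN}(\mu_k,\Sigma_k)$, with $\pi\sim\mathrm{Dir}(\alpha/K,\dots,\alpha/K)$ and i.i.d. normal $\mu_k$. The $\Sigma_k$ are either inverse Wishart (MIW) or of the form $\Lambda_k\Lambda_k^{\rm T}+\Omega$ (MLFA). In the latter case $\Omega$ is diagonal with inverse gamma entries. Each $\Lambda_k$ has the prior of Bhattacharya and Dunson (2011), with almost surely square summable entries $Z_{jh}(\varphi_{jh}g_1\cdots g_h)^{-1/2}$, $h\ge1$. Here the $Z_{jh}$ are standard normal and the $\varphi_{jh},g_h$ are gamma, all independent.

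*The density $f_\epsilon$* is a mixture of the same kind whose means are conditioned, given $\pi$, on $\sum_k\pi_k\mu_k=0$.

*Each variance function* is $s_\ell^2=\sum_{j\le J}e^{\xi_j}b_j$, where the $b_j$ are B-splines of fixed degree with equidistant knots. The second differences of $\xi$ are independent centered normals with a common inverse gamma variance.

We use two conventions to make $\Pi$ a probability on $\Theta$. The mixture for $f_X$ is truncated to $\mathcal X$, where the splines are defined, and $(\xi_1,\xi_2)$ has a proper normal prior. Hyper-parameters are fixed. As in the theory of SPMC, every admissible value of $K$ and $J$ has positive probability. For rates we also require
$$\min\{\Pi(K=k),\Pi(J=k)\}\ge\exp(-k^C)\quad\text{for all large }k,\tag{4}$$
which holds for Poisson and geometric priors.

## 3 Model Identifiability

Completeness is a real restriction in model (1). Take $\epsilon$ uniform on $[-1,1]$, with $s=2$ near $0$ and $s=1$ near $\pm1$. For all small $h$, the density of $W$ given $X=h$ is the average of those given $X=h-1$ and $X=h+1$. The following result covers such cases.

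**Theorem 1.**

1. *Let $\theta_0$ satisfy Conditions 1, and let $\theta$ be any standardized structure. If $P_\theta^3=P_0^3$, then $\theta=\theta_0$.*
2. *The SPMC class contains two structures with the same law of $(W_1,W_2)$ whose latent densities have disjoint supports. One of them is homoscedastic.*

Part 1 does not require the competing $G$ to have compact support. This will let us avoid bounding the variance functions in the prior. By part 2, no procedure based on two replicates is consistent for $G_X$ throughout the SPMC class. The two-replicate results for homoscedastic errors thus do not extend to model (1).

## 4 Model Flexibility

Let $L_1(\Pi)$ and $KL(\Pi)$ be the sets of densities whose $L_1$ neighborhoods and KL neighborhoods, respectively, all have positive probability under the induced prior on $f_\theta^m$. Put
$$d^+(\theta)=\int f_0^m\log_+(f_0^m/f_\theta^m),$$
which is an upper bound for the KL divergence.

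**Theorem 2.** *Let $\theta_0$ satisfy Conditions 1 and let $m\ge1$.*

1. *$f_0^m\in L_1(\Pi)$.*
2. *$f_0^m\in KL(\Pi)$ if and only if*
$$\int f_0^m\log_+f_0^m<\infty.\tag{5}$$
*This holds if $\int f_{0\epsilon}\log_+f_{0\epsilon}<\infty$, and in particular throughout the SPMC class.*
3. *Under Conditions 2 and (4), $\Pi\{d^+(\theta)\le\eta\}\ge\exp(-\eta^{-C})$ for all small $\eta$.*

Theorem 1 of SPMC is part 1 with $m=1$, restricted to the SPMC class. Here $X$ need not have a density, and the truth need not follow (1).

## 5 Posterior Consistency and Contraction

The restriction $E\epsilon=0$ is not preserved under $L_1$ limits, since a remote component of tiny weight can offset any mean. Closeness of the observed laws can therefore determine $X$ at best up to a shift $X+\lambda\circ\sigma$, unless the boundary of $\mathcal X$ rules such shifts out.

Let $[x]$ be the point of $\mathcal X$ nearest to $x$, and let $G_X^\lambda$ be the law of $[X+\lambda\circ\sigma]$ for $\lambda\in[-\infty,\infty]^p$. Define
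$$\rho(\theta)=\inf_\lambda d_W(G_X^\lambda,G_{0X}),\qquad \beta(t)=\min_\ell\min\{P_0(X_\ell\le A_\ell+t),\,P_0(X_\ell\ge B_\ell-t)\}.$$
If $G_{0X}$ has support $\mathcal X$, then $\beta(t)>0$ for all $t>0$. For rates we use the quantitative version
$$\beta(t)\ge t^\zeta\quad\text{for }0<t\le t_0,\tag{6}$$
for some $\zeta,t_0>0$. Any density bounded away from zero on $\mathcal X$ satisfies (6).

**Lemma 1.** *Let $\theta_0$ satisfy Conditions 1. If $\theta_k\in\Theta$ and $P_{\theta_k}^3\to P_0^3$ weakly, then $\rho(\theta_k)\to0$. If also $\beta(t)>0$ for all $t>0$, the law of $(X,U_1)$ under $\theta_k$ converges weakly to its true law.*

For a quantitative statement, let $Y=(W_1,W_3,|W_1-W_2|)$ and
$$d_R(\theta)=\sup_I|P_\theta(Y\in I)-P_0(Y\in I)|,$$
where $I$ ranges over products of intervals in $\mathbb R^{3p}$. This is at most the total variation distance between $P_\theta^3$ and $P_0^3$.

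**Theorem 3.** *Assume Conditions 1 and part 1 of Conditions 2. For all small $\delta$ and every $\theta\in\Theta$ with $d_R(\theta)\le\delta$,*
$$\rho(\theta)\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$
*Under (6), the same bound holds for $d_W(G_X,G_{0X})$.*

Without a boundary condition, the shift can be removed using the overall sample mean $\overline W$. The $\ell$th coordinate of the mean of $G_X^\lambda$ is continuous and nondecreasing in $\lambda_\ell$, and runs from $A_\ell$ to $B_\ell$. For a posterior draw $\theta$, define the *recentered draw* $\widehat G_X$ as the law $G_X^\lambda$ with mean $[\overline W]$. It is unique by (S.9) below.

Our main result follows. Let $\Pi_n$ be the posterior and $r_n=\log\log n/\log n$.

**Theorem 4.** *Let $m\ge3$ and let $\theta_0$ satisfy Conditions 1.*

1. *Under (5), $\Pi_n\{d_W(\widehat G_X,G_{0X})>\eta\}\to0$ almost surely for every $\eta>0$. If also $\beta(t)>0$ for all $t>0$, the same holds for $G_X$ itself, and the posterior for the joint law of $(X,U_1)$ is weakly consistent.*
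2. *Under Conditions 2 and (4),*
$$E_0\Pi_n\{d_W(\widehat G_X,G_{0X})>Cr_n\}\to0.$$
*If also (6) holds, the same is true for $G_X$ itself. The convergence is uniform over $G_0$ with given $b$ and, in the second statement, given $\zeta,t_0$.*
3. *Suppose it is known that $\sigma=(1,\dots,1)$, that $F_0$ is standard normal, and that $f_{0X}$ lies between $1/2$ and $3/2$ times the uniform density on $\mathcal X$. For large $n$, every estimator $\check G$ has $\sup_{f_{0X}}P_0\{d_W(\check G,G_{0X})>cr_n\}\ge1/3$.*

Part 1 covers the whole SPMC class. Parts 2 and 3 show that the worst case rate for known homoscedastic errors is attained without knowing either the error law or the scales.

## 6 Discussion

Three replicates are exactly what is needed to estimate the latent distribution consistently over the SPMC class. The conclusions persist under the larger model (2). Thus the assumption in the prior that the $\ell$th scale depends only on $X_\ell$ need not be true for inference on $G_X$ to be consistent.

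Our results concern the exact posterior with random $K$ and $J$, and do not cover the two-stage sampler implemented by SPMC. They concern the distribution of $X$, and we do not claim $L_1$ convergence of its density. The rate is optimal in the worst case, and faster rates may hold for particular error laws. The densities in part 2 of Theorem 1 have disconnected supports, and we do not know whether two replicates suffice when $f_X$ is known to be positive on $\mathcal X$.

# Supplementary Materials

## S.1 Proof of Theorem 1

### S.1.1 Three Replicates

Put $d=\epsilon_1-\epsilon_2$ and $D=W_1-W_2=\sigma\circ d$. Since $F_0$ has a density, the coordinates of $D$, and hence those of $d$, are almost surely nonzero under both structures. Also $2E\sigma_\ell^2=ED_\ell^2<\infty$, so $X=W_1-\sigma\circ\epsilon_1$ has finite second moments under $\theta$.

*Step 1: a functional equation.* Fix $\ell$ and let $e$ be the $\ell$th unit vector. Define
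$$M(z)=E\sigma^z,\quad M_1(z)=E(X_\ell\sigma^z),\quad a(z)=E|d|^z,\quad a_1(z)=E(\epsilon_{1\ell}|d|^z).$$
For $z\in\iota\mathbb R^p$ the following expectations converge absolutely. Independence and standardization give
$$\begin{aligned}
H_1&=E|D|^z=M(z)a(z),\\
H_2&=E|D|^{z+e}=M(z+e)a(z+e),\\
H_3&=E(W_{3\ell}|D|^{z+e})=M_1(z+e)a(z+e),\\
H_4&=E\{(W_{1\ell}-W_{3\ell})|D|^z\}=M(z+e)a_1(z),\\
H_5&=E\{W_{3\ell}(W_{3\ell}-W_{1\ell})|D|^z\}=M(z+2e)a(z)-M_1(z+e)a_1(z).
\end{aligned}$$
Consequently
$$M(z)(H_2H_5+H_3H_4)=M(z+2e)H_1H_2.$$
The $H_i$ are the same for $\theta$ and $\theta_0$, and $H_1H_2\ne0$ near $z=0$. Hence
$$M(z+2e)M_0(z)=M_0(z+2e)M(z)\quad\text{for }z\in\iota\mathbb R^p\text{ near }0.\tag{S.1}$$

*Step 2: the law of $\sigma$.* The function $w\mapsto M_0(we)$ is entire and positive on $[0,2]$. For small $h$, the ratio $R(w)=M(we)/M_0(we)$ is therefore continuous on $\{0\le\operatorname{Re}w\le2,\ |\operatorname{Im}w|<h\}$ and analytic inside. By (S.1), it takes equal values on the two vertical sides. By Morera's theorem, its extension with period $2$ is analytic on the strip $|\operatorname{Im}w|<h$. Thus $R(w)M_0(we)$ continues $E\sigma_\ell^w$ analytically along the positive real axis.

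The Laplace transform of a positive measure is singular at any finite endpoint of its interval of convergence (Landau's theorem; Widder, 1941, Chapter II). Applied to $\log\sigma_\ell$, this shows that $E\sigma_\ell^w$ is finite and equals $R(w)M_0(we)$ for all $w>0$. Since $R(2k)=R(0)=1$, the variable $\sigma_\ell^2$ has the same moments under both structures. It is bounded under $\theta_0$, so it has the same law.

This holds for each $\ell$, so $\sigma\in[1/b,b]^p$ under $\theta$. Then $M$ is entire and (S.1) holds on $\mathbb C^p$. Induction from $z=0$ gives $M=M_0$ at all vectors of nonnegative even integers. The joint laws of $\sigma$ therefore agree.

*Step 3: the characteristic function of $\epsilon$ near zero.* Let $V$ consist of the signs of the $D_\ell$ and the ratios $(W_{1\ell}-W_{3\ell})/D_\ell$. It is a function of $(\epsilon_1,\epsilon_2,\epsilon_3)$ alone. For bounded $g$ and $z\in\iota\mathbb R^p$,
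$$E\{g(V)|D|^z\}=M(z)E\{g(V)|d|^z\}.$$
Since $M$ is nonzero on a dense subset of $\iota\mathbb R^p$, the law of $(V,\log|d|)$ is the same under both structures. So is the law of $(\epsilon_1-\epsilon_2,\epsilon_1-\epsilon_3)$.

Let $\phi,\phi_0$ be the characteristic functions of $F,F_0$. Near zero, $r=\phi/\phi_0$ satisfies $r(u+v)r(-u)r(-v)=1$. Setting $v=0$ gives $r(u)r(-u)=1$, so $r(u+v)=r(u)r(v)$. Both means vanish, so $\nabla r(0)=0$. Hence $r=1$ near zero.

*Step 4: conclusion.* Let $\psi(\cdot\mid\sigma)$ be the conditional characteristic function of $X$. For $u\in\mathbb R^p$ and $z\in\iota\mathbb R^p$,
$$E(e^{\iota u^{\rm T}W_3}|D|^z)=a(z)E\{\psi(u\mid\sigma)\phi(\sigma\circ u)\sigma^z\}.$$
Here $a=a_0$ is nonzero near zero, and the last expectation is entire in $z$. Uniqueness of Fourier transforms, followed by continuity in $u$, shows that for almost every $\sigma$,
$$\psi(u\mid\sigma)\phi(\sigma\circ u)=\psi_0(u\mid\sigma)\phi_0(\sigma\circ u)\quad\text{for all }u.\tag{S.2}$$
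By Step 3, $\psi(\cdot\mid\sigma)=\psi_0(\cdot\mid\sigma)$ near zero. The two conditional laws thus have the same moments. One has compact support, so they coincide, and $G=G_0$. Finally, $\psi_0(\cdot\mid\sigma)$ is nonzero on a dense set, so (S.2) gives $\phi=\phi_0$. ∎

### S.1.2 Two Replicates

It suffices to treat $p=1$ and $\mathcal X=[0,3]$, since we can rescale and append independent homoscedastic coordinates.

Let $I_k$ be Bernoulli$(1/2)$ and let $P(N_k=j)=2\cdot3^{-j-1}$ for $j\ge0$, all independent. Put
$$V=\sum_{k\ge1}2^{-k}(I_k+N_k),\qquad V'=V+N_0.$$
These have finite variances and means $1$ and $3/2$. Let $\phi,\chi$ be their characteristic functions, and write $z=e^{\iota t}$. The variable $N_0$ has characteristic function $2/(3-z)$, and $2V$ is distributed as $V'$ plus an independent Bernoulli$(1/2)$ variable. Hence
$$\phi(t)=\frac{3-z}{2}\chi(t),\qquad \phi(2t)=\frac{1+z}{2}\chi(t).$$
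Since $(3-z_1)(3-z_2)+3(1+z_1)(1+z_2)=12+4z_1z_2$,
$$\tfrac14\phi(t_1)\phi(t_2)+\tfrac34\phi(2t_1)\phi(2t_2)=\big(\tfrac34+\tfrac14e^{\iota(t_1+t_2)}\big)\chi(t_1)\chi(t_2).\tag{S.3}$$

Let $Z$ be independent and uniform on $[-1/8,1/8]$. Consider the following structures.

- (a) $X-Z$ equals $1$ or $2$ with probabilities $1/4$ and $3/4$, and $\epsilon\sim V-1$. The function $s$ is smooth and positive, equal to $1$ on $[7/8,9/8]$ and to $2$ on $[15/8,17/8]$.
- (b) $X-Z$ equals $3/2$ or $5/2$ with probabilities $3/4$ and $1/4$, $\epsilon\sim V'-3/2$, and $s=1$.

The two sides of (S.3) are the characteristic functions of $(W_1-Z,W_2-Z)$ under (a) and (b). This pair is independent of $Z$, so the laws of $(W_1,W_2)$ agree. The latent supports are disjoint.

It remains to check membership in the SPMC class. The latent densities are constant on each of two intervals, so they satisfy (3).

Since $\sum2^{-k}I_k$ is uniform on $[0,1]$, the variable $V$ has density $f(x)=P(x-1\le T\le x)$, where $T=\sum_{k\ge1}2^{-k}N_k$. This density is at most $1$, is continuous outside a countable set, and is nondecreasing on $[0,1]$. By Markov's inequality, $P(T-N_1/2\le1/2)\ge1/2$. Intersecting this event with the independent event $N_1=\lfloor2x\rfloor-1$ gives $f(x)\ge9^{-x}$ for $x\ge1/2$.

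With $C_r(x)=[x,x+1/4]$, the logarithm in (3) is thus zero for $0<x\le3/4$ and at most $(x+1)\log9$ beyond. So (3) holds. For $V'$, replace $T$ by $T+N_0$ and also require $N_0=0$. ∎

## S.2 Proof of Theorem 2

We first bound two prior probabilities. Call a normal mixture a *$t$-template* if it has $K\le1/t$ components, means of norm at most $1/t$, and covariances $\tau_k^2I$ with $t\le\tau_k\le1$. A mixture with $K$ components is *close* to the template if all weights, and all entries of its means and covariances, are within $t^4$ of their counterparts. For small $t$, the $L_1$ distance between the two is then at most $Ct^2\le t$.

**Lemma 2.** *For small $t$, the untruncated mixture for $f_X$ is close to any given $t$-template with prior probability at least $\Pi(K)\exp(-t^{-C})$. The same holds for $f_\epsilon$ if the template has mean zero.*

*Proof.* Put $u=t^9$, and let $\pi_k^*$ be the template weights. Write $\pi_k=\Gamma_k/\sum_l\Gamma_l$ with independent $\Gamma_k\sim\mathrm{Ga}(\alpha/K,1)$. Each event $\Gamma_k\in[\pi_k^*,\pi_k^*+u/K]$ has probability at least $t^C$, and together they give $\max_k|\pi_k-\pi_k^*|\le u$.

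The unconstrained means lie within $u$ of their targets with probability at least $\exp(-t^{-C})$. The constrained means can be generated from them as
$$\mu_k-\pi_k\sum_l\pi_l\mu_l\Big/\sum_l\pi_l^2.$$
For a mean zero template this correction is at most $Cu/t^3$, because $\sum_l\pi_l^2\ge1/K$.

Under MIW, the density of $\Sigma_k$ is at least $\exp(-C/t^2)$ within distance $u$ of $\tau_k^2I$.

Under MLFA, $\Omega$ is within $u$ of $t^2I$ with probability at least $\exp(-t^{-C})$. With probability at least $cu^{p^2}$, the variables $\varphi_{jh},g_h$ for $h\le p$ lie in $[1,2]$ and the first $p$ columns of $\Lambda_k$ are within $u$ of $(\tau_k^2-t^2)^{1/2}I$. The remaining entries then have sum of squares at most $Q/g_{p+1}$. Here $Q$ is almost surely finite, and $Q$, $g_{p+1}$ and the preceding event are independent. Also $P(Q/g_{p+1}\le u)\ge\exp(-C/u)$.

Multiplying over the $K\le1/t$ components proves the lemma. ∎

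**Lemma 3.** *For small $t$, the event that $d_W(G,G_0)\le Ct$ and $1/(2b)\le s_\ell\le2b$ for all $\ell$ has positive prior probability. Under (4), its probability is at least $\exp(-t^{-C})$.*

*Proof.* Round $G_0$ to a grid of mesh $t$ in $\mathcal X\times[1/b,b]^p$ whose $x$ coordinates are at least $2t$ from the boundary. The grid has $K\le Ct^{-2p}$ points. Add $kt/K$ to every $x$ coordinate of the $k$th point. This gives $G^*=\sum_k\pi_k^*\delta_{(x_k,\sigma_k)}$ with $d_W(G^*,G_0)\le Ct$. For each $\ell$, the numbers $x_{k\ell}$ are at least $t/K$ apart.

Put $h=t^2/K$. Linear interpolation gives functions $v_\ell:[A_\ell,B_\ell]\to[b^{-2},b^2]$ with $v_\ell(x_{k\ell})=\sigma_{k\ell}^2$ and Lipschitz constant $Ct/h$.

Take $J=\lceil1/h\rceil$, and let $e^{\xi_j^*}$ be a value of $v_\ell$ on the support of $b_j$. The $b_j$ are nonnegative, sum to one, and have supports of length at most $Ch$. Hence $\max_j|\xi_j-\xi_j^*|\le t$ implies $\|s_\ell-v_\ell^{1/2}\|_\infty\le Ct$. Restricting the smoothing variance to $[1,2]$ shows that this event has probability at least $\Pi(J)(ct)^J$.

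The mixture $\sum_k\pi_k^*\mathrm{MVN}(x_k,h^2I)$ is an $h$-template, with mass at most $Ch^2/t^2\le Ch$ outside $\mathcal X$. Any close mixture, after truncation, is thus within $Ch$ of $G_X^*$ in $d_W$. The map $x\mapsto(x,v_1^{1/2}(x_1),\dots,v_p^{1/2}(x_p))$ is $Ct/h$-Lipschitz and sends $G_X^*$ to $G^*$. On the intersection of the spline and mixture events, therefore, $d_W(G,G^*)\le Ct$. Lemma 2 and independence finish the proof. ∎

We now prove Theorem 2. Given small $\eta$, choose $\tau\le\eta$ such that convolution with $\mathrm{MVN}(0,\tau^2I)$ moves $f_{0\epsilon}$ by at most $\eta$ in $L_1$. Under Conditions 2 we may take $\tau=\eta^C$.

Move the mass of $F_0$ outside $\{\|u\|\le1/\eta\}$ to zero, round to a grid of mesh $\eta\tau$, and convolve with $\mathrm{MVN}(0,\tau^2I)$. The result is a finite mixture $f_1$ with $\|f_1-f_{0\epsilon}\|_1\le C\eta$. Set
$$f^*=(1-2\eta)f_1+\eta\,\mathrm{MVN}(0,I)+\eta\,\mathrm{MVN}(\mu^*,I),$$
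where $\mu^*$ is chosen to make the mean zero. Then $\|\mu^*\|\le C\eta^{-2}$, so $f^*$ is a $t$-template with $t=\tau^C\le\eta$. Every close mixture $f_\epsilon$ satisfies $\|f_\epsilon-f^*\|_1\le\eta$ and $f_\epsilon(u)\ge c\eta\exp(-C\|u\|^2)$.

When $\epsilon\sim f^*$, the density of $x+\sigma\circ\epsilon$ is $Ct^{-2}$-Lipschitz in $L_1$ as a function of $(x,\sigma)\in\mathcal X\times[1/(2b),2b]^p$. Intersect the event of Lemma 2 for $f^*$ with that of Lemma 3 at $t^3$, and call the result $\mathcal B_\eta$. On $\mathcal B_\eta$, comparing successively with $(G,f^*)$ and $(G_0,f^*)$ gives the first of the bounds
$$\|f_\theta^m-f_0^m\|_1\le C\eta,\qquad f_\theta^m(w)\ge c\eta^m\exp(-C\|w\|^2),\tag{S.4}$$
and the second follows from the lower bound on $f_\epsilon$. Since $\Pi(\mathcal B_\eta)>0$, part 1 follows.

Let $\mathcal E=\{f_0^m>2f_\theta^m\}$. By (S.4), $P_0^m(\mathcal E)\le C\eta$. Outside $\mathcal E$, the integrand of $d^+$ is at most $2|f_0^m-f_\theta^m|$. Therefore
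$$d^+(\theta)\le C\eta\log(1/\eta)+\int_{\mathcal E}f_0^m(w)\{\log_+f_0^m(w)+C\|w\|^2\}\,dw.\tag{S.5}$$
Under (5), the function in braces is $P_0^m$-integrable. The right side then tends to zero uniformly on $\mathcal B_\eta$, which proves sufficiency in part 2.

Conversely, every $f_\theta^m$ drawn from the prior is bounded. A finite KL divergence from any one of them implies (5).

By convexity of $u\log_+u$, the integral in (5) is at most $m\int f_{0\epsilon}\log_+f_{0\epsilon}+mp\log b$. This is finite under (3), because $\inf_{C_r(z)}f\le r^{-p}$. Part 2 follows.

Under Conditions 2, the function in braces is square integrable, so (S.5) is at most $C\eta^{1/2}$. With (4), we also have $\Pi(\mathcal B_\eta)\ge\exp(-\eta^{-C})$. Renaming $\eta$ gives part 3. ∎

## S.3 Proof of Lemma 1

Moving constants between $\sigma$ and $\epsilon$ changes neither $\rho(\theta)$ nor the law of $(X,U_1,U_2,U_3)$. We may thus assume that each $\sigma_\ell$ has median $1$. Independence gives, for $t>0$,
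$$P(|\epsilon_{1\ell}|>t)\le2P(|U_{1\ell}|>t),\qquad P(|d_\ell|\le t)\le2P(|D_\ell|\le t).\tag{S.6}$$

Along $\theta_k$, the vector $U_1=W_1-X$ is tight, so $\epsilon_1$ is tight. The limit law of $D_\ell$ has no atom at zero, so $\log|D_\ell|$ is tight. By (S.6), so is $\log|d_\ell|$. Their difference $\log\sigma_\ell$ is therefore tight. Every subsequence thus has a further subsequence converging weakly to some $\theta'\in\Theta$, and $P_{\theta'}^3=P_0^3$ by continuous mapping.

Under $\theta'$, the product $\sigma_\ell\epsilon_{1\ell}=W_{1\ell}-X_\ell$ is square integrable. By independence, so is $\epsilon_{1\ell}$. Let $\lambda_\ell$ be its mean and $\omega_\ell$ its standard deviation, which is positive because $D_\ell\ne0$. The variables
$$X+\lambda\circ\sigma,\qquad \omega\circ\sigma,\qquad \{(\epsilon_\ell-\lambda_\ell)/\omega_\ell\}_{\ell\le p}$$
form a standardized structure with the same observed law. By Theorem 1, this structure is $\theta_0$. Hence $G_{k,X}^\lambda\to G_{0X}$ weakly on the compact set $\mathcal X$, and $\rho(\theta_k)\to0$ along the subsequence. This proves the first claim.

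If $\lambda_\ell>0$, the identification just obtained gives $X_\ell\ge A_\ell+\lambda_\ell/(b\omega_\ell)$ under $G_0$. This is impossible when $\beta>0$. The case $\lambda_\ell<0$ is symmetric. Thus $\lambda=0$, which proves the second claim. ∎

## S.4 Proof of Theorem 3

*Step 1: reduction to bounded structures.* Put $L=\log(1/\delta)$ and $T=L^{2/\gamma}$. For small $\delta$, both $P_0(\|\epsilon\|>T)$ and $P_0(\|Y\|>T)$ are at most $\delta$. Choose $\kappa\in(0,1)$, depending only on $b$ and $F_0$, with $P_0(\min_\ell|D_\ell|>\kappa)\ge7/8$.

Give each $\sigma_\ell$ median $1$ under $\theta$. By (S.6) and $d_R(\theta)\le\delta$,
$$P(|\epsilon_{1\ell}|>2T)\le2P(|W_{1\ell}|>T)\le4\delta,\qquad P(|d_\ell|\le\kappa)\le1/2.$$
The second inequality gives $P(\sigma_\ell>T/\kappa)\le2P(|D_\ell|>T)\le4\delta$.

Condition $G$ on $\max_\ell\sigma_\ell\le T/\kappa$, and condition $F$ on $\max_\ell|\epsilon_\ell|\le2T$. Let $\lambda$ be the mean of the conditioned $F$, and replace $(X,\epsilon)$ by $(X+\lambda\circ\sigma,\epsilon-\lambda)$. Call this structure $\tilde\theta$. The same conditioning and centering turn $\theta_0$ into $\tilde\theta_0$. There the conditioning of $G_0$ has no effect, and $\|\lambda_0\|\le C\delta^{1/2}$ by the Cauchy–Schwarz inequality.

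Both new structures have mean zero errors. Their laws of $Y$ differ by at most $C\delta$ on rectangles. All coordinates of $X$, $U_j$ and $Y$ are bounded in absolute value by $R=CT^2$.

*Step 2: a recursion.* Work under either bounded structure. For a multi-index $z$, we have $E|D|^z\ge\kappa^{\|z\|}/2$. Define $E^z(V)=E(V|D|^z)/E|D|^z$ and, for multi-indices $k$,
$$x_k(z)=E^z(X^k)=E(X^k\sigma^z)/E\sigma^z,\qquad y_k(z)=E^z(U_1^k).$$
Both are bounded in absolute value by $R^{\|k\|}$. By independence, for $j\le k$,
$$E^z(X^{k-j}U_1^j)=\frac{E(X^{k-j}\sigma^{z+j})\,E(\epsilon_1^j|d|^z)}{E|D|^z}=x_{k-j}(z+j)\,y_j(z).$$
Let $e\le k$ be a unit vector. Since $E\epsilon_3=0$, we have $E^z(W_1^{k-e}W_3^e)=E^z(W_1^{k-e}X^e)$. Binomial expansion now yields
$$\begin{aligned}
x_k(z)&=E^z(W_1^{k-e}W_3^e)-\sum_{0\ne j\le k-e}\binom{k-e}{j}x_{k-j}(z+j)y_j(z),\\
y_k(z)&=E^z(W_1^k)-x_k(z)-\sum_{j\le k,\ j\ne0,k}\binom kj x_{k-j}(z+j)y_j(z).
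\end{aligned}\tag{S.7}$$

*Step 3: stability.* For $|y|\le R$,
$$y^r=\int_0^{R^r}\{1(y^r>t)-1(y^r<-t)\}\,dt,$$
and the integrand is a signed sum of at most two indicators of intervals. The expectations of a monomial of degree $r$ in $Y$ under $\tilde\theta$ and $\tilde\theta_0$ thus differ by at most $C\delta R^r$. Consequently, when $\|k\|+\|z\|\le N$, the first terms on the right of (S.7) differ by at most $R^{\|k\|}\eta$, where $\eta=C\delta(R/\kappa)^N$.

Let $R^r\Delta_r$ be the largest discrepancy between the two structures in $x_k(z)$ or $y_k(z)$, over $\|k\|=r$ and $\|z\|\le N-r$. Since $\sum_{\|j\|=i}\binom kj=\binom ri$, (S.7) gives
$$\Delta_r\le2\eta+2\sum_{i=1}^{r-1}\binom ri(\Delta_{r-i}+\Delta_i)\le2\eta+4\sum_{i=1}^{r-1}N^i\Delta_{r-i}.$$
By induction, $\Delta_r\le\eta(9N)^r$. All discrepancies are therefore at most $C\delta(9NR^2/\kappa)^N$.

Take $N=2\lfloor c_1L/\log L\rfloor$, with $c_1$ small enough that this bound is at most $\delta^{1/2}$. Undoing the shift $\lambda_0$ changes each $x_k(z)$ under $\tilde\theta_0$ by at most $C^N\delta^{1/2}$. Writing $\tilde E$ for expectation under $\tilde\theta$, we obtain
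$$\left|\frac{\tilde E(X^k\sigma^z)}{\tilde E\sigma^z}-\frac{E_0(X^k\sigma^z)}{E_0\sigma^z}\right|\le\delta^{1/3}\quad\text{for }\|k\|+\|z\|\le N.\tag{S.8}$$
Because $N=o(L)$, we also have $C^N\delta^{1/3}\le e^{-N}$ for any fixed $C$ and small $\delta$.

*Step 4: from moments to $d_W$.* Since $N$ is even, (S.8) with $z=0$ gives $\tilde E\|X\|^N\le C^N$. By Taylor's formula, for $\|u\|\le c_2N$ with $c_2$ small,
$$|\tilde Ee^{\iota u^{\rm T}X}-E_0e^{\iota u^{\rm T}X}|\le\delta^{1/3}e^{\|u\|}+2(C\|u\|)^N/N!\le3e^{-N}.$$

Let $g$ be 1-Lipschitz on $\mathcal X$ and vanish somewhere. Multiply $g([x])$ by a compactly supported Lipschitz cutoff equal to one on a sufficiently large fixed ball. By Markov's inequality, this changes its expectations by at most $C2^{-N}$.

Convolve the product with a rescaled probability density whose Fourier transform is supported in $\{\|u\|\le c_2N\}$ and whose first absolute moment is at most $C/N$. This changes the product uniformly by at most $C/N$. By Fourier inversion, the expectations of the smoothed function under $\tilde\theta$ and $\theta_0$ differ by at most $CN^pe^{-N}$.

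Thus $|\tilde Eg([X])-E_0g(X)|\le C/N$. The law of $[X]$ under $\tilde\theta$ is within $C\delta$ of $G_X^\lambda$ in total variation. Kantorovich duality gives $d_W(G_X^\lambda,G_{0X})\le C/N$, which is the first assertion.

*Step 5: the shift under (6).* We have
$$d_W(G_X,G_X^\lambda)\le C\delta+\sum_\ell|\lambda_\ell|\tilde E\sigma_\ell,$$
so it suffices to bound each summand by $C/N$. Fix $\ell$ and drop it from the notation. By symmetry, assume $\lambda>0$. Under $\tilde\theta$ we have $\lambda\sigma\le X-A$. For any polynomial $Q$, therefore,
$$\lambda\tilde E\sigma\cdot\frac{\tilde E\{\sigma Q^2(X)\}}{\tilde E\sigma}\le\tilde E\{(X-A)Q^2(X)\}.$$

Put $t=(B-A)/N$, and let $Q$ be the Chebyshev polynomial of degree $N/2-1$ for the interval $[A+t,B]$. Then $Q^2\le1$ on that interval, $Q^2\ge\exp(cN^{1/2})$ on $[A,A+t/2]$, and the coefficients of $Q^2$ are bounded by $C^N$. By (6), $q=E_0Q^2(X)\ge N$ for large $N$.

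By (S.8), the ratio on the left of the last display is at least $q/b^2-e^{-N}$, and the right side is at most $tq+(B-A)+e^{-N}$. Hence $\lambda\tilde E\sigma\le C/N$. ∎

## S.5 Proof of Theorem 4

Each coordinate of $[X+\lambda\circ\sigma]-[X+\lambda'\circ\sigma]$ has constant sign. Using this coupling,
$$d_W(G_X^\lambda,G_X^{\lambda'})\le\|\operatorname{mean}(G_X^\lambda)-\operatorname{mean}(G_X^{\lambda'})\|.\tag{S.9}$$
The means of two laws differ by at most their $d_W$ distance. The triangle inequality thus gives
$$d_W(\widehat G_X,G_{0X})\le2\rho(\theta)+\|\overline W-E_0X\|.\tag{S.10}$$

*Part 1.* The theorem of Schwartz (1965) states that, if the true density is in the KL support, each weak neighborhood of it has posterior probability tending to one almost surely. By Theorem 2 it applies to $P_0^m$, and hence to neighborhoods of $P_0^3$. The claims follow from Lemma 1, (S.10) and the strong law of large numbers.

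*Part 2.* We use the testing argument of Ghosal, et al. (2000). By Theorem 2, there is $\nu\in(0,1/8]$ such that $\mathcal B_n=\{d^+\le n^{-4\nu}\}$ has prior probability at least $\exp(-n^{1/2})$ for large $n$.

Let $I_n$ be the prior integral of the likelihood ratio of $\theta$ to $\theta_0$. Apply Jensen's inequality to the prior restricted to $\mathcal B_n$. This bounds $-\log I_n$ by $n^{1/2}$ plus a nonnegative variable with mean at most $n^{1-4\nu}$. Hence $I_n\ge\exp(-2n^{1-3\nu})$ with probability at least $1-n^{-\nu}$.

Consider the test that rejects when the empirical law of $Y$ differs from its true law by more than $n^{-\nu}/2$ on some rectangle. Under any law, the Vapnik–Chervonenkis inequality (Devroye, et al., 1996, Theorem 12.5) bounds the probability of a deviation above $t$ on some rectangle by $8(n+1)^{6p}e^{-nt^2/32}$. The type I error, and the type II error at every $\theta$ with $d_R(\theta)>n^{-\nu}$, are thus at most $\alpha_n=Cn^{6p}\exp(-cn^{1-2\nu})$. By Fubini's theorem,
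$$E_0\Pi_n\{d_R(\theta)>n^{-\nu}\}\le n^{-\nu}+\alpha_n+\alpha_n\exp(2n^{1-3\nu})\to0.$$
Now apply Theorem 3 with $\delta=n^{-\nu}$, together with (S.10) and $E_0\|\overline W-E_0X\|\le Cn^{-1/2}$. All constants depend on $G_0$ only as stated.

*Part 3.* Rescale the first coordinate to $[-1,1]$, and let the others be independent and uniform. The function $g(x)=\sin\{(N+1)\arccos x\}$ is $(1-x^2)^{1/2}$ times the Chebyshev polynomial of the second kind of degree $N$. It is therefore orthogonal on $[-1,1]$ to all polynomials of degree below $N$. Let the first coordinate have density $f_\pm=1/2\pm g/4$. With $x=\cos t$,
$$\int_x^1g=-N^{-1}\cos\{(N+1)t\}\sin t+O(N^{-2}).$$
Integrating the absolute difference of the distribution functions gives $d_W(f_+,f_-)\ge c/N$.

For each subject, the average of the first coordinates of the replicates is sufficient for these two hypotheses. Its error is normal with a fixed variance $v$. The Hermite expansion of the normal kernel bounds the $L_1$ distance between its two densities by
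$$\sum_{j\ge0}\frac{|\int x^j(f_+-f_-)\,dx|}{(v^jj!)^{1/2}}\le\sum_{j\ge N}(v^jj!)^{-1/2}.$$
For $N=\lceil4/r_n\rceil$ this is $o(1/n)$. The total variation distance between the two laws of the whole sample therefore tends to zero. Under one of them, any estimator errs by at least half of $d_W(f_+,f_-)$ with probability at least $1/2-o(1)$. ∎
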